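# Determinantal Batch Diversity: Unknown Noise Covariances Cost Exactly d+1 Samples per Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ batches of $B$ Gaussian vectors in $\mathbb R^d$ share a mean, and that each batch has its own covariance matrix. If the covariances are known, generalised least squares (GLS) is optimal, and it can beat every scalar weighting of the batches by an unbounded factor. We ask how large $B$ must be to match GLS when the covariances are unknown and unrestricted. We score each batch by its spread, in a metric chosen by the batch itself.

We prove that $B\ge d+2$ is necessary and sufficient for a loss, relative to GLS, that is bounded over all $n$ and all covariances. When no batch dominates, the optimal asymptotic ratio of mean squared errors is exactly $B/(B-d-1)$. The upper bounds come from a finite-sample oracle inequality for the profile likelihood estimator. It has universal constants, contains no condition number and no $\log n$ factor, and also covers multivariate regression.

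The results assume Gaussian noise. They are statistical guarantees: the objective is nonconvex, and we do not show how to minimise it efficiently in high dimension.

## 1 Introduction

Data from different sensors, annotators or stages of a training run differ in the size of their noise and also in its shape. A batch may be accurate in one direction and useless in another. GLS exploits this by weighting each batch by its inverse covariance. A learner who does not know the covariances faces $d(d+1)/2$ new nuisance parameters with every batch, and cannot estimate any of them consistently.

For $d=1$ this is the common-mean problem of Neyman and Scott (1948). The open-problem survey of Maleki et al. (2026, §3.4.3) lists multivariate heteroskedasticity among its future directions and names the known-covariance weighted average as the benchmark. With one observation per source, that benchmark is out of reach even on the line (Chierichetti et al., 2014). We therefore pose the question in terms of replication:

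> How many observations per source are needed to match GLS under arbitrary unknown covariance matrices, and how much is lost with that many?

Our interest in replication was prompted by an idea of Hamza and Goel (2026). They measure the spread within a mini-batch in a curvature metric and let that measurement set the weight of the batch. They use one metric, the Hessian, for all batches, and obtain scalar weights. The profile likelihood that we analyse can be written in a similar form, in which each batch selects its own metric. It has a determinant in place of their trace and matrices in place of their scalar weights.

**Contributions.**

1. We prove an oracle inequality that holds for every $n$, every list of covariances and every $B\ge d+2$ (Theorem 4.1).
2. We show that, when no batch dominates, the estimator behaves like GLS with $B-d-1$ observations per batch (Theorem 4.3).
3. We show that no estimator improves on this constant, and that every estimator loses at least a factor of order $\log n$ if $B\le d+1$ (Theorem 4.4).
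4. We bound the supremum of the likelihood by an integral whose mean can be controlled point by point (Lemma A.3). This avoids covering numbers, which is why $n$ and the range of the covariances do not appear.

**What is not claimed.** The estimator is the classical profile maximum likelihood estimator, and its asymptotic efficiency for $d=1$ is classical too. The contribution is the uniform finite-sample analysis for covariance matrices, together with the matching lower bounds. We report no experiments.

## 2 Background and Related Work

### 2.1 Common means with replicates

For scalar data, Bartlett (1936) and Neyman and Scott (1948) studied the likelihood equations and found the efficiency $(B-2)/B$. Carroll and Cline (1988) developed the asymptotics of scalar regression with weights estimated from replicates. Weighting by inverse sample variances is associated with Graybill and Deal (1959). Chiou and Cohen (1985) and Loh (1991) considered two multivariate populations. We need bounds that are uniform over any number of populations and over their covariances.

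### 2.2 Heteroskedastic estimation without replicates

Chierichetti et al. (2014) introduced the model with one sample per source. Liang and Yuan (2020) and Compton and Valiant (2024) determined its scalar subset-of-signals rate up to logarithms. Han, Shetty and Shkrob (2026) attain that rate by empirical Bayes, and Compton and Schramm (2026) treat regression with scalar responses.

For spherical covariances in dimension at least two, Compton and Valiant come within logarithmic factors of the known-variance rate with the best source removed. Diakonikolas, Kane, Liu and Pittas (2025) allow general covariances, but their guarantee depends on the fraction of covariances bounded by the identity. None of these results competes with the matrix-weighted benchmark.

### 2.3 Gradient diversity and non-stationary noise

For gradients $g_1,\dots,g_B$ and Hessian $H$, Hamza and Goel (2026) define
$$\mathrm{CWGD}=\frac{2}{B(B-1)}\sum_{i<j}\|H^{-1/2}(g_i-g_j)\|^2$$
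and shrink the step when it is large. Zhang et al. (2020) adapt scalar steps to slowly varying noise levels. Section 6 shows how much scalar weighting can lose when the shape of the noise varies.

### 2.4 Sources of the techniques

The constant $B-d-1$ also appears in matrix shrinkage (Efron and Morris, 1972) and in superharmonic determinant priors (Matsuda and Komaki, 2015). We use the representation of Student kernels as Gaussian scale mixtures (Andrews and Mallows, 1974). Drawing the variances at random is a standard route to lower bounds in this area. Our distribution of variances is modelled on near-extremisers of Hardy's inequality.

## 3 Determinantal Batch Diversity

### 3.1 Definition

We observe independent vectors
$$X_{ti}\sim\mathcal N(A_t\theta^*,\Sigma_t),\qquad t\le n,\quad i\le B .$$
The matrices $A_t\in\mathbb R^{d\times p}$ are known. The parameter $\theta^*\in\mathbb R^p$ and the covariances $\Sigma_t\succ0$ are unknown. The *common-mean model* has $p=d$ and $A_t=I$.

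Write $\|h\|_M^2=h^\top Mh$, and put
$$J_t=A_t^\top\Sigma_t^{-1}A_t,\qquad J=\sum_tJ_t,\qquad m=B-d-1 .$$
We assume $J\succ0$. The *leverage* $\lambda\in(0,1]$ is the least number such that $J_t\preceq\lambda J$ for all $t$. The letters $c,C$ denote positive universal constants.

**Definition 3.1.** The *determinantal batch diversity* of batch $t$ about $\theta$ is
$$\mathrm{DBD}_t(\theta)=\min_{H\succ0,\ \det H=1}\ \frac1d\sum_{i=1}^B\|H^{-1/2}(X_{ti}-A_t\theta)\|^2 .$$

Let $\bar X_t$ be the batch mean, and set
$$S_t=\frac1B\sum_{i<j}(X_{ti}-X_{tj})(X_{ti}-X_{tj})^\top,\qquad T_t(\theta)=B\|\bar X_t-A_t\theta\|^2_{S_t^{-1}} .$$
The scatter matrix $S_t$ is almost surely invertible when $B>d$.

**Proposition 3.2 (Closed form).** For $B>d$,
$$\mathrm{DBD}_t(\theta)^d=\det\sum_i(X_{ti}-A_t\theta)(X_{ti}-A_t\theta)^\top=(1+T_t(\theta))\det S_t .$$

*Proof.* Call the displayed sum $Q$. By AM–GM, $\operatorname{tr}(H^{-1}Q)/d\ge(\det Q)^{1/d}$, with equality when $H$ is proportional to $Q$. Also $Q=S_t+B(\bar X_t-A_t\theta)(\bar X_t-A_t\theta)^\top$, so the matrix determinant lemma gives the second equality. ∎

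Our estimator minimises the product of the diversities. Equivalently,
$$\hat\theta\in\arg\min_\theta\Lambda(\theta),\qquad\Lambda(\theta)=\sum_t\log(1+T_t(\theta)).\tag{1}$$
A minimiser exists because $\Lambda$ is continuous and coercive. Any measurable choice will do.

### 3.2 Connection to the GLS benchmark

The error of GLS is $\mathcal N(0,(BJ)^{-1})$, so its mean squared error in the norm $\|\cdot\|_J$ is $p/B$. A bound in this norm controls every linear functional on the scale of its GLS standard deviation.

We will also use the loss
$$\Phi(h)=\sum_t\log(1+\|h\|_{J_t}^2).$$
Since $\log(1+v)/v$ is decreasing and $\|h\|_{J_t}^2\le\lambda\|h\|_J^2$,
$$\ell^{-1}\log(1+\ell\|h\|_J^2)\le\Phi(h)\le\|h\|_J^2\qquad\text{for every }\ell\ge\lambda .\tag{2}$$

## 4 Main Theoretical Results

**Theorem 4.1 (Oracle inequality).** There are universal constants $c_0,C_0>0$ such that, whenever $B\ge d+2$,
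$$\mathbb E\sup_{h\in\mathbb R^p}\exp\Big\{\frac m8\big[c_0\Phi(h)-\Lambda(\theta^*+h)+\Lambda(\theta^*)\big]\Big\}\le e^{C_0p}.\tag{3}$$
In particular, for every $x>0$, with probability at least $1-e^{-x}$,
$$\Phi(\hat\theta-\theta^*)\le C\,\frac{p+x}{B-d-1}.\tag{4}$$

*Proof.* Appendix A proves (3) in four steps:

1. Along a line through $\theta^*$, each batch reduces to a spherical Gaussian in dimension $m+2\ge3$. This gives a negative moment bound for its likelihood ratio.
2. The determinant of the weighted sample precision has mean at most $C^p$ times its population counterpart.
3. The supremum in (3) is at most an integral involving these two quantities.
4. The mean of that integral is bounded by one that can be evaluated exactly.

Then (4) follows from Markov's inequality and $\Lambda(\hat\theta)\le\Lambda(\theta^*)$. ∎

**Corollary 4.2 (Error in the GLS norm).** If $B\ge d+2$, then with probability at least $1-e^{-x}$,
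$$\|\hat\theta-\theta^*\|_J^2\le\frac{e^{C\lambda(p+x)/m}-1}{\lambda}\le e^{C(p+x)/m}-1 .$$
If $\lambda(p+x)\le2m$, the bound is $O((p+x)/m)$.

*Proof.* Combine (2) and (4), and use convexity of the exponential. ∎

In the common-mean model with $B\ge2d+2$ and $x\le m$, the last condition always holds. The estimator then has the GLS rate $(d+x)/B$, up to a universal constant, for every list of covariances.

**Theorem 4.3 (Exact constant).** Fix $p$, $d$ and $B\ge d+2$. Along any sequence of instances with $\lambda\to0$,
$$\sqrt{B-d-1}\;J^{1/2}(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,I_p),$$
and the second moments converge.

**Theorem 4.4 (Lower bounds).** Fix $d$ and $B$ in the common-mean model, and let $n=dN$ with $N\to\infty$. For every sequence of possibly randomised estimators $\tilde\theta$, there are instances with $\lambda\to0$ such that:

- (a) if $B\ge d+2$, then $\liminf\mathbb E\|\tilde\theta-\theta^*\|_J^2\ge d/(B-d-1)$;
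- (b) if $B\le d+1$, then $\mathbb P(\|\tilde\theta-\theta^*\|_J^2\ge c\log N)\ge1/3$ for all large $N$.

The condition number of $J$ tends to one along these instances.

Theorem 4.3 is proved in Appendix B and Theorem 4.4 in Appendix C. The hard covariances are flat ellipsoids with a small unknown tilt. The tilt uses up $d-1$ observations in each batch, and the unknown thickness uses up two more.

**Corollary 4.5 (Threshold and price).** In the common-mean model, some estimator has $\|\tilde\theta-\theta^*\|_J$ bounded in probability, uniformly over $n$, $\theta^*$ and the covariances, if and only if $B\ge d+2$. In that case the best ratio of mean squared error to that of GLS that can be guaranteed as $\lambda\to0$ is
$$\rho(d,B)=\frac{B}{B-d-1}.$$

*Proof.* The first claim is Corollary 4.2 together with Theorem 4.4(b). The second is Theorem 4.3 together with Theorem 4.4(a). ∎

**Remark 4.6 (Other losses).** The hard instances have $J$ asymptotically proportional to $I$, so $\rho(d,B)$ is also the optimal ratio for Euclidean loss. A linear change of variables extends this to any fixed positive definite quadratic loss.

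When a few batches dominate and $m\ll p$, the bound in Corollary 4.2 is exponential in $p$. A second selection step makes it polynomial.

**Proposition 4.7 (Dominant batches).** For $B\ge d+2$ and $\varepsilon\in(0,1)$, there is an estimator that satisfies $\|\tilde\theta-\theta^*\|_J^2\le Cp^9d^{14}\varepsilon^{-9}$ with probability at least $1-\varepsilon$ on every instance.

The proof is in Appendix D.

## 5 Algorithm and Estimator

### 5.1 The plug-in estimator and its repair

The obvious method substitutes $S_t^{-1}$ for $\Sigma_t^{-1}$ in GLS. These weights have a finite second moment only if $B\ge d+5$. In that range, the standard inverse Wishart moments give the asymptotic variance ratio
$$\frac{(B-2)(B-d-2)}{(B-d-1)(B-d-4)}>\rho(d,B).$$
For $d=10$ the two ratios compare as follows.

| $B$ | 12 | 14 | 15 | 22 |
|---|---|---|---|---|
| Plug-in | – | – | 9.75 | 2.27 |
| Estimator (1) | 12 | 4.67 | 3.75 | 2 |

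The plug-in method suffers when a batch is thin in some direction by chance. Estimator (1) instead solves
$$\sum_t\frac{A_t^\top S_t^{-1}(\bar X_t-A_t\theta)}{1+T_t(\theta)}=0 .$$
A batch that is thin by chance typically has a large $T_t(\theta^*)$, and the denominator offsets its inflated precision.

### 5.2 Iteration and computational cost

A natural iteration alternates two steps.

1. Set $w_t=1/(1+T_t(\theta))$.
2. Set $\theta=\big(\sum_tw_tA_t^\top S_t^{-1}A_t\big)^{-1}\sum_tw_tA_t^\top S_t^{-1}\bar X_t$.

By concavity of the logarithm, this never increases $\Lambda$. We do not prove that it reaches the global minimum. Exact minimisation is not needed: by (3), any point within $\eta$ of the minimum value satisfies (4) with $\eta/c_0$ added.

## 6 Application: Stochastic Quadratic Optimisation

Let $f(x)=\frac12x^\top Hx-\theta^{*\top}x$, with $H\succ0$ known and $\theta^*$ unknown. Round $t$ returns $B$ independent gradients $g_{ti}\sim\mathcal N(\nabla f(x_t),\Sigma_t)$, where the $\Sigma_t$ are fixed in advance. The vectors $Hx_t-g_{ti}$ follow the common-mean model, whatever the query points.

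For $\hat x=H^{-1}\hat\theta$, Theorem 4.3 gives, as $\lambda\to0$,
$$\mathbb Ef(\hat x)-\min f=\frac{1+o(1)}{2(B-d-1)}\operatorname{tr}\Big[H^{-1}\Big(\sum_t\Sigma_t^{-1}\Big)^{-1}\Big].$$
By Remark 4.6, no algorithm achieves a smaller leading constant on all such sequences.

In comparison, the best deterministic scalar-weighted average of the batch means, chosen with knowledge of the covariances, has excess loss
$$\frac1{2B}\Big(\sum_t\frac1{\operatorname{tr}(H^{-1}\Sigma_t)}\Big)^{-1}.$$
Take $d=2$, $B=4$ and $H=I$, and let $\Sigma_t$ alternate between $\operatorname{diag}(1,\epsilon)$ and $\operatorname{diag}(\epsilon,1)$. The scalar rule has loss at least $1/(8n)$. Ours has loss at most $(2+o(1))\epsilon/n$.

## 7 Limitations

**1. Gaussian noise.** The proofs use rotation invariance and exact Wishart identities.

**2. Dominant batches.** The constant $\rho(d,B)$ is established only as $\lambda\to0$. When $\lambda p\gg m$, we do not know the right dependence on $p$ and $d$. Neither the exponents in Proposition 4.7 nor the large universal constants have been optimised.

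**3. Below the threshold.** We show that the loss is unbounded for $B\le d+1$, but we do not determine its growth.

**4. Computation.** We give no algorithm that attains (4) in time polynomial in both $n$ and $p$.

## 8 Discussion

A batch of $d+2$ points gives a very poor covariance estimate. Its inverse scatter matrix does not even have a finite mean. Nevertheless, each such batch is asymptotically worth one observation with known covariance, and each further point adds one more.

The lower bound also shows that batches smaller than the dimension cannot match GLS without structure in the covariances. It would be useful to find the corresponding threshold for low-rank or sparse models.

## 9 Conclusion

Letting each batch choose the metric for its own diversity leads to an estimator that competes with GLS under arbitrary covariances. This is possible exactly when $B\ge d+2$. When no batch dominates, not knowing the covariances costs exactly $d+1$ observations per batch in the worst case.

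## Appendix A: Complete Proof of Theorem 4.1

Let $Z\in\mathbb R^{B\times d}$ have independent standard Gaussian entries. Its row mean $\bar z$ and its scatter matrix $W\sim\mathcal W_d(B-1)$ are independent. For $a\in\mathbb R^d$, define
$$T(a)=B\|\bar z-a\|_{W^{-1}}^2,\qquad R(a)=\frac{1+T(a)}{1+T(0)},\qquad V(a)=\frac{BW^{-1}}{1+T(a)} .$$
By Proposition 3.2, $R(a)$ is the ratio of the Gram determinants of $Z-\mathbf 1a^\top$ and $Z$.

Whitening the batches gives independent copies $R_t,V_t$. With $U_t=\Sigma_t^{-1/2}A_t$,
$$\Lambda(\theta^*+h)-\Lambda(\theta^*)=\sum_t\log R_t(U_th),\qquad\|U_th\|^2=\|h\|_{J_t}^2 .$$

We write $(x)_j=x(x+1)\cdots(x+j-1)$. The digamma function $\psi$ is increasing and satisfies $\log x-1/x\le\psi(x)\le\log x$.

### Step 1: A negative moment

**Lemma A.1.** With $c_0=e^{-9}/160$, we have $\mathbb ER(a)^{-m/4}\le(1+\|a\|^2)^{-c_0m}$.

*Proof.* Rotate so that $a=\delta e_1$. Let $P$ project onto the orthogonal complement of the last $d-1$ columns of $Z$. It has rank $k=m+2$. Let $y$ be the projection of the first column. Factoring the two Gram determinants gives
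$$R(a)=\|y-\delta P\mathbf 1\|^2/\|y\|^2 .$$
Given $P$, the vector $y$ is standard Gaussian in its range. Also $\|P\mathbf 1\|^2/B\sim\mathrm{Beta}(k/2,(d-1)/2)$, interpreted as $1$ when $d=1$.

Let $e$ be a unit vector in $\mathbb R^k$, let $\omega$ be uniform on the unit sphere, and put $f(r)=\mathbb E\|e-r\omega\|^{-m/2}$. We have
$$\Delta\|x\|^{-2\alpha}=4\alpha(\alpha-m/2)\|x\|^{-2\alpha-2}.$$
So for $r<1$, the expansion of a spherical mean in powers of the Laplacian gives
$$f(r)=\sum_{j\ge0}\frac{(m/4)_j(-m/4)_j}{(k/2)_j\,j!}r^{2j}=\mathbb E(1-\zeta r^2)^{m/4},\qquad\zeta\sim\mathrm{Beta}\Big(\frac m4,\frac m4+1\Big).$$
The second equality is the binomial series with $\mathbb E\zeta^j=(m/4)_j/(k/2)_j$.

Hence $f(r)\le\mathbb E(1+\zeta r^2)^{-m/4}$ for $r<1$. The same bound holds for $r>1$, because $f(r)=r^{-m/2}f(1/r)$ and $r^2+\zeta\ge1+\zeta r^2$. Averaging over the direction of $y$ gives
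$$\mathbb ER(a)^{-m/4}\le\mathbb E(1+\delta^2Y)^{-m/4},\qquad Y=\zeta\cdot\|P\mathbf 1\|^2\cdot\|y\|^{-2},$$
where the three factors are independent.

Put $q=m/8$ and $[X]=(\mathbb EX^{-q})^{-1/q}$. The Beta moment formula and the digamma bounds give
$$[\mathrm{Beta}(\alpha,\alpha')]\ge e^{\psi(\alpha-q)-\psi(\alpha+\alpha')}\ge\frac{\alpha-q}{\alpha+\alpha'}e^{-1/(\alpha-q)}.$$
Thus $[\zeta]\ge e^{-8}/12$ and $[\|P\mathbf 1\|^2]\ge3k/(4e)$. The Gamma moment formula gives $[\|y\|^{-2}]\ge1/(k+2q)\ge4/(5k)$. Multiplying, $[Y]\ge e^{-9}/20=8c_0$.

The reverse Minkowski inequality and Bernoulli's inequality now give
$$[1+\delta^2Y]\ge1+8c_0\delta^2\ge(1+\delta^2)^{8c_0}.$$
Since $m/4\ge q$, the lemma follows. ∎

### Step 2: The mean of a determinant

**Lemma A.2.** For every fixed $h$ and all $s_1,\dots,s_n>0$,
$$\mathbb E\det\sum_ts_tU_t^\top V_t(U_th)U_t\le(20e)^p\det\sum_t\frac{s_tJ_t}{1+\|h\|_{J_t}^2}.$$

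*Proof.* We first show that every $d\times j$ matrix $O$ with orthonormal columns satisfies
$$\mathbb E\det(O^\top V(a)O)\le\Big(\frac{20}{1+\|a\|^2}\Big)^j .\tag{5}$$

Condition on $w=\sqrt B(\bar z-a)$ and rotate so that $w$ is parallel to $e_1$. This changes $O$ but not the law of $W$. Partition $W$ after its first coordinate. We use the following Wishart facts (Muirhead, 1982, §3.2).

- The Schur complement $\xi=W_{11}-W_{12}W_{22}^{-1}W_{21}$ is $\chi^2_{m+1}$. It is independent of $\Omega=W_{22}^{-1}$ and $\kappa=\Omega W_{21}$.
- Given $\Omega$, the vector $\kappa$ is $\mathcal N(0,\Omega)$.
- In any orthonormal basis, an $i\times i$ principal minor of $\Omega$ is distributed as the reciprocal of a product of independent $\chi^2_{m+2},\dots,\chi^2_{m+i+1}$ variables. Its mean is therefore $1/(m)_i$.

Put $v=(1,-\kappa)$, $D=\xi+\|w\|^2$ and $\bar\Omega=\operatorname{diag}(1/m,\Omega)$. Block inversion gives $T(a)=\|w\|^2/\xi$ and
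$$V(a)=\frac BD\big(vv^\top+\xi\operatorname{diag}(0,\Omega)\big)\preceq\frac BD(vv^\top+\xi\bar\Omega).$$

We have $\mathbb E[vv^\top\mid\Omega]\preceq\bar\Omega+e_1e_1^\top$ and $O(O^\top\bar\Omega O)^{-1}O^\top\preceq\bar\Omega^{-1}$. The matrix determinant lemma then yields
$$\mathbb E_\kappa\det\big(O^\top(vv^\top+\xi\bar\Omega)O\big)\le\xi^{j-1}(\xi+j+m)\det(O^\top\bar\Omega O).$$

Choose an orthonormal basis of the range of $O$ whose first $j-1$ vectors are orthogonal to $e_1$. In this basis, $\det(O^\top\bar\Omega O)$ is a convex combination of a $j\times j$ principal minor of $\Omega$ and $1/m$ times a $(j-1)\times(j-1)$ principal minor. Hence
$$\mathbb E\det(O^\top\bar\Omega O)\le\frac1{m\,(m)_{j-1}} .$$

Next, $\|w\|^2$ is distributed as $\chi^2_{d+2\nu}$, where $\nu$ is Poisson with mean $B\|a\|^2/2$. Given $\nu$, the variables $\xi/D\sim\mathrm{Beta}(\frac{m+1}2,\frac d2+\nu)$ and $D\sim\chi^2_{B+2\nu}$ are independent. Therefore
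$$\mathbb E\Big[\frac{\xi^{j-1}(\xi+j+m)}{D^j}\,\Big|\,\nu\Big]\le\frac{(\frac{m+1}2)_{j-1}\,\big(m+\frac{3j-1}2\big)}{(B/2-1+\nu)_j}\le\frac{2^j\,m\,(m)_{j-1}}{(B/2-1+\nu)_j}.$$

Since $B\ge3$, the denominator is at least $(B/6)^j$ and at least $2^{-j}(\nu+1)_j$. A Poisson variable satisfies $\mathbb E[1/(\nu+1)_j]\le(\mathbb E\nu)^{-j}$. So
$$\mathbb E\frac{B^j}{(B/2-1+\nu)_j}\le\min\Big(6,\frac4{\|a\|^2}\Big)^j\le\Big(\frac{10}{1+\|a\|^2}\Big)^j .$$
Multiplying these bounds proves (5).

Now let $\Psi\succeq0$ be deterministic. Expanding in principal minors in an eigenbasis of $\Psi$, (5) gives
$$\mathbb E\det(I+V(a)\Psi)\le\exp\frac{20\operatorname{tr}\Psi}{1+\|a\|^2}.\tag{6}$$
Let $G=\sum_ts_tJ_t/(1+\|h\|_{J_t}^2)$ and $N_t=\frac{s_t}{20}G^{-1/2}U_t^\top V_t(U_th)U_tG^{-1/2}$. The determinant in the lemma equals $20^p\det G\cdot\det\sum_tN_t$. For positive semidefinite matrices,
$$\det\sum_tN_t\le\det\Big(I+\sum_tN_t\Big)\le\prod_t\det(I+N_t).$$
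By independence and (6) with $\Psi=s_tU_tG^{-1}U_t^\top/20$, the product has mean at most $\exp\operatorname{tr}(G^{-1}G)=e^p$. ∎

### Step 3: From a supremum to an integral

For positive semidefinite $p\times p$ matrices $M_1,\dots,M_n$ and $\beta>0$, define
$$\mathcal D_\beta(M_t)=\mathbb E_s\det\Big(\sum_ts_tM_t\Big)^{1/2},$$
where the $s_t$ are independent $\mathrm{Gamma}(\beta,1)$ variables.

**Lemma A.3.** Let $r_t$ be positive quadratic polynomials on $\mathbb R^p$ with Hessians $2K_t\succeq0$, where $\sum_tK_t\succ0$. Let $0<\gamma<\beta$.

(i) For every $h_0$,
$$e^{\gamma\Phi(h_0)/2}\prod_tr_t(h_0)^{-\beta}\le\pi^{-p/2}\int e^{\gamma\Phi(h)}\prod_tr_t(h)^{-\beta}\;\mathcal D_\beta\Big(\frac{K_t}{r_t(h)}\Big)dh .$$

(ii) $\displaystyle\int e^{-\gamma\Phi(h)}\,\mathcal D_\gamma\Big(\frac{J_t}{1+\|h\|_{J_t}^2}\Big)dh=\pi^{p/2}$.

(iii) $\mathcal D_\beta\le e^{p(\psi(\beta)-\psi(\gamma))/2}\,\mathcal D_\gamma$.

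*Proof.* Write $K_s=\sum_ts_tK_t$. For any measurable $F\ge0$, rescaling each $s_t$ by $r_t(h)$ and applying Tonelli's theorem gives
$$\int F\prod_tr_t^{-\beta}\,\mathcal D_\beta\Big(\frac{K_t}{r_t}\Big)dh=\int_{(0,\infty)^n}\Big[\int F(h)\sqrt{\det K_s}\,e^{-\sum_ts_tr_t(h)}dh\Big]\prod_t\frac{s_t^{\beta-1}}{\Gamma(\beta)}\,ds.\tag{7}$$

(i) Take $F=e^{\gamma\Phi}$ and substitute $h=h_0+z$. Then
$$\sum_ts_tr_t(h)=\sum_ts_tr_t(h_0)+l(z)+z^\top K_sz$$
with $l$ linear. For each $t$, one of $\|h_0\pm z\|_{J_t}$ is at least $\|h_0\|_{J_t}$. Hence $\Phi(h_0+z)+\Phi(h_0-z)\ge\Phi(h_0)$, and AM–GM gives
$$\tfrac12\big[F(h_0+z)e^{-l(z)}+F(h_0-z)e^{l(z)}\big]\ge e^{\gamma\Phi(h_0)/2}.$$
The bracket in (7) is thus at least $\pi^{p/2}e^{\gamma\Phi(h_0)/2}e^{-\sum_ts_tr_t(h_0)}$. Integrating over $s$ proves (i).

(ii) Apply (7) with $F=1$, $r_t=1+\|h\|_{J_t}^2$ and $\gamma$ in place of $\beta$. The bracket equals $\pi^{p/2}e^{-\sum_ts_t}$.

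(iii) Let $u_t\sim\mathrm{Beta}(\gamma,\beta-\gamma)$ be independent of each other and of $s$. Then $s_tu_t\sim\mathrm{Gamma}(\gamma,1)$ and $\mathbb E\log u_t=\psi(\gamma)-\psi(\beta)$. By Cauchy–Binet, $x\mapsto\det\sum_te^{x_t}s_tM_t$ is a nonnegative combination of exponentials of linear forms. It is therefore log-convex, and its square root is convex. Jensen's inequality in $x_t=\log u_t$ proves (iii). ∎

### Step 4: Assembly

Take $\beta=m/8$, $\gamma=c_0m/4$ and $r_t(h)=R_t(U_th)$. Then $K_t/r_t(h)=U_t^\top V_t(U_th)U_t$. The left side of Lemma A.3(i) is the expression inside the supremum in (3), and its right side does not depend on $h_0$.

For fixed $h$ and $s$, Cauchy–Schwarz and Lemmas A.1 and A.2 give
$$\mathbb E\Big[\prod_tr_t^{-\beta}\det\Big(\sum_t\frac{s_tK_t}{r_t}\Big)^{1/2}\Big]\le e^{-2\gamma\Phi(h)}(20e)^{p/2}\det\Big(\sum_t\frac{s_tJ_t}{1+\|h\|_{J_t}^2}\Big)^{1/2}.$$
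Average over $s$, multiply by $\pi^{-p/2}e^{\gamma\Phi(h)}$, and integrate over $h$. By parts (iii) and (ii), the left side of (3) is at most
$$\big(20e\cdot e^{\psi(\beta)-\psi(\gamma)}\big)^{p/2}.$$
Finally, $\psi(\beta)-\psi(\gamma)\le\log(1/(2c_0))+4/c_0$ because $m\ge1$. This proves (3). ∎

## Appendix B: Proof of Theorem 4.3

**Expansion of one batch.** Put $Q=Z^\top Z$, $b=Q^{-1}Z^\top\mathbf 1$ and $\varrho=\|\mathbf 1-Zb\|^2$. The Gram matrix of $Z-\mathbf 1a^\top$ is $(I-ba^\top)^\top Q(I-ba^\top)+\varrho\,aa^\top$. Taking determinants,
$$R(a)=(1-b^\top a)^2+\varrho\,a^\top Q^{-1}a,\qquad V(0)=bb^\top+\varrho Q^{-1}.\tag{8}$$

The matrix $O=ZQ^{-1/2}$ is a uniformly random orthonormal frame, independent of $Q$. We have $b=Q^{-1/2}O^\top\mathbf 1$ and $\varrho=B-\|O^\top\mathbf 1\|^2$. Since $\mathbb EQ^{-1}=I/m$,
$$\mathbb Eb=0,\qquad\mathbb Ebb^\top=\frac Im,\qquad\mathbb EV(0)=\frac{m+2}mI .$$
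Also $(b^\top a)^2\le a^\top V(0)a$. So, when $a^\top V(0)a$ is small,
$$\log R(a)=-2b^\top a+a^\top(V(0)-2bb^\top)a+O\big((a^\top V(0)a)^{3/2}\big).$$
The matrix in the quadratic term has mean $I$.

**Summation.** Reparametrise so that $J=I$. Then $\sum_tU_t^\top U_t=I$, $\sum_t\|U_t\|^2\le p$ and $\max_t\|U_t\|^2=\lambda\to0$. The pairs $(b_t,V_t(0))$ are i.i.d. with a fixed law, and $\|b_t\|^2$ and $\|V_t(0)\|$ are integrable. Three facts follow.

- By Lindeberg's theorem, $g=\sum_tU_t^\top b_t\Rightarrow\mathcal N(0,I/m)$.
- By the weighted law of large numbers, $\sum_tU_t^\top(V_t(0)-2b_tb_t^\top)U_t\to I$ in probability.
- By a union bound and integrability, $\max_t\|U_t\|^2\|V_t(0)\|\to0$ in probability. The sum of these terms has bounded mean.

Hence, uniformly on compact sets,
$$\Lambda(\theta^*+h)-\Lambda(\theta^*)=\|h-g\|^2-\|g\|^2+o_P(1).$$

Put $\hat h=\hat\theta-\theta^*$ and $\ell=c_0m/16$. Once $\lambda\le\ell$, (2) and (3) give $\mathbb E(1+\ell\|\hat h\|^2)^2\le e^{C_0p}$. In particular, $\hat h=O_P(1)$. Comparing the objective at $\hat h$ and at $g$ shows that $\hat h-g=o_P(1)$. The fourth-moment bound gives convergence of the second moments. ∎

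## Appendix C: Proof of Theorem 4.4

An estimator may discard observations, so in (b) we may assume $B=d+1$. Thus $m\ge0$. Put $k=m+2$ and $L=\frac14\log N$, and take $N$ large enough that $L\ge1$.

### Step 1: A scale mixture with little information

Let $\phi(u)=\sin(\pi u/L)$. Draw $u\in[0,L]$ with density proportional to $e^{-u}\phi(u)^2$, and put $\tau=e^u$ and $\bar\tau=\mathbb E\tau$. Given $\tau$, draw $y\sim\mathcal N(0,\tau^{-1}I_k)$. Let $q$ be the marginal density of $y$, and let $F=\mathbb E\|\nabla\log q(y)\|^2$. We claim that
$$\frac F{\bar\tau}\le m+\frac{16\pi^2}{mL^2}\quad(m\ge1),\qquad\frac F{\bar\tau}\le\frac{C_1}L\quad(m=0),\tag{9}$$
where $C_1$ is universal.

The variable $z=\tau\|y\|^2$ is $\chi_k^2$ and independent of $u$. The score is
$$\nabla\log q(y)=-\frac{y}{\|y\|^2}\,\mathbb E[z\mid y].$$
The conditional density of $u$ given $y$ is proportional to $\phi(u)^2e^{mu/2-z/2}$, which vanishes at both endpoints. Put $\omega=\phi'/\phi$. For a locally Lipschitz function $\chi=\chi(z)$, integration by parts in $u$ gives
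$$\mathbb E[z\mid y]=\mathbb E\big[z(1-\chi)+2z\chi'+(m+4\omega)\chi\mid y\big].$$

Under the law tilted by $\tau/\bar\tau$, the variable $u$ has density $2\phi^2/L$. There $\omega$ has mean $0$ and second moment $\pi^2/L^2$. Using conditional Jensen and $\|y\|^{-2}=\tau/z$, we obtain
$$\frac F{\bar\tau}\le\mathbb E\,\frac{\big(z(1-\chi)+2z\chi'+m\chi\big)^2+16\pi^2\chi^2/L^2}{z}.$$

For $m\ge1$, take $\chi=1$ and use $\mathbb E[1/z]=1/m$.

For $m=0$, take $\chi=\min(1,z^{1/L})$. Then $z(1-\chi)^2\le L^{-2}$ and $0\le z\chi'\le\chi/L$. The density of $z$ is at most $1/2$, so $\mathbb E[\chi^2/z]\le L/4+1$. This proves (9).

### Step 2: Tilted covariances

For each coordinate $j\le d$, create $N$ batches of type $j$. Each batch independently draws $\tau$ as above and $\kappa\sim\mathcal N(0,I_{d-1})$. For a large parameter $K$, its observations are
$$X_{i,-j}=\theta^*_{-j}+K^2z_i,\qquad X_{i,j}=\theta_j^*+K\kappa^\top z_i+\tau^{-1/2}\epsilon_i ,$$
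where $z_i\in\mathbb R^{d-1}$ and $\epsilon_i\in\mathbb R$ are independent standard Gaussians. Given $(\tau,\kappa)$, these observations are i.i.d. Gaussian with mean $\theta^*$, and
$$\|h\|^2_{\Sigma^{-1}}=\tau\big(h_j-\kappa^\top h_{-j}/K\big)^2+\|h_{-j}\|^2/K^4 .$$
So $\Sigma^{-1}\to\tau e_je_j^\top$ as $K\to\infty$.

We make two changes to the law of this batch. Each costs $o(1)$ in total variation as $K\to\infty$, uniformly over $\theta^*\in[-1,1]^d$, by dominated convergence.

First, replace $\theta^*_{-j}$ by $0$. The Mahalanobis length of this shift tends to zero.

Second, let $Z$ have rows $z_i^\top$, let $P$ project onto the orthogonal complement of its columns, and put $x=(X_{i,j})_{i\le B}$. The batch is now a function of $Z$ and the two vectors
$$Z^+x/K=\kappa+Z^+(\theta_j^*\mathbf 1+\tau^{-1/2}\epsilon)/K,\qquad Px=\theta_j^*P\mathbf 1+\tau^{-1/2}P\epsilon .$$
Given $(Z,\tau,\epsilon)$, the first vector is Gaussian with identity covariance and mean tending to zero. Replace it by $\kappa$.

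In the resulting *limit experiment*, a batch of type $j$ reveals the ancillary pair $(Z,\kappa)$ and the vector $\theta_j^*P\mathbf 1+y$. Here $y$ has density $q$ on the $k$-dimensional range of $P$. The density $q$ is radial and $\mathbb E\|P\mathbf 1\|^2=k$. So the batch carries Fisher information $F$ about $\theta_j^*$, and none about the other coordinates. When $d=1$, we have $P=I$ and no limit is needed.

Let $\mathcal G$ be the event
$$\|J/(N\bar\tau)-I\|\le2N^{-1/8}\quad\text{and}\quad\max_t\|\Sigma_t^{-1}\|\le2N^{1/4}.$$
We have $1\le\tau\le N^{1/4}$. By Hoeffding's inequality, the sum of $\tau$ over one type differs from $N\bar\tau$ by more than $N^{7/8}$ with probability at most $2e^{-2N^{1/4}}$.

For large $N$ we can therefore choose $K$ so that $\mathbb P(\mathcal G^c)\le N^{-2}$ and the whole experiment is within $N^{-2}$ of its limit in total variation. On $\mathcal G$, the leverage is $O(N^{-3/4})$ and the condition number of $J$ is $1+o(1)$.

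### Step 3: The two bounds

(a) Give the coordinates of $\theta^*$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$. Each prior has Fisher information $\pi^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of a scalar parameter below by the reciprocal of the sum of the data and prior informations. In the limit experiment, the Euclidean Bayes risk is thus at least $d/(NF+\pi^2)$.

Projecting $\tilde\theta$ onto $[-1,1]^d$ does not increase its Euclidean error and bounds the squared error by $4d$. Passing to finite $K$ and restricting to $\mathcal G$ therefore costs at most $8dN^{-2}$. So some instance in $\mathcal G$ satisfies
$$\mathbb E\|\tilde\theta-\theta^*\|_J^2\ge(1-o(1))\,N\bar\tau\Big(\frac d{NF+\pi^2}-\frac{8d}{N^2}\Big).$$
By (9) and $1\le\bar\tau\le N^{1/4}$, the right side is at least $d/m-o(1)$.

(b) Let $\theta^*$ be uniform on $\{0,re_1\}$, where $r^2=L/(4C_1N\bar\tau)$. In the limit experiment, the two densities satisfy
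$$\|\sqrt{p_r}-\sqrt{p_0}\|_2\le\tfrac r2\sqrt{NF}\le\tfrac14 .$$
Their total variation distance is then at most $1/4$. So every estimator has Euclidean error at least $r/2$ with probability at least $3/8$.

Passing to finite $K$ and restricting to $\mathcal G$ leaves an instance on which this probability is at least $1/3$. On that instance, such an error implies
$$\|\tilde\theta-\theta^*\|_J^2\ge N\bar\tau r^2/8=L/(32C_1).\qquad∎$$

## Appendix D: Proof of Proposition 4.7

**The estimator.** Put $\eta=8(C_0p+\log(2/\varepsilon))/m$ and $\mathcal C=\{\theta:\Lambda(\theta)\le\min\Lambda+\eta\}$. Define
$$\tilde\theta\in\arg\min_{\theta\in\mathcal C}\ \max_{t}\ \max_{\theta'\in\mathcal C}\ \frac{1+T_t(\theta)}{1+T_t(\theta')}.$$
Let $M=1+2\eta/c_0\le Cp/\varepsilon$. By (3), with probability at least $1-\varepsilon/2$,
$$\theta^*\in\mathcal C\subset\theta^*+\{h:\Phi(h)\le M\}.\tag{10}$$

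**Few batches are sensitive.** Put $\sigma_t=\sup_{\Phi(h)\le M}\min(1,\|h\|_{J_t}^2)$. We claim that $\sum_t\sigma_t\le22Mp$.

Include each index in a random set $\mathcal I$ independently with probability $1/(8M)$, and put $J_{\mathcal I}=\sum_{s\in\mathcal I}J_s$. Fix $t$ and $h$ with $\Phi(h)\le M$. Then $\sum_s\min(1,\|h\|_{J_s}^2)\le2M$. By Markov's inequality, $\sum_{s\in\mathcal I\setminus\{t\}}\|h\|_{J_s}^2<1$ with probability at least $3/4$. If in addition $t\in\mathcal I$, then
$$\operatorname{tr}(J_{\mathcal I}^+J_t)\ge\frac{\|h\|_{J_t}^2}{1+\|h\|_{J_t}^2}\ge\tfrac12\min(1,\|h\|_{J_t}^2).$$
Hence $\mathbb E[\mathbb 1\{t\in\mathcal I\}\operatorname{tr}(J_{\mathcal I}^+J_t)]\ge3\sigma_t/(64M)$. The traces over $t\in\mathcal I$ sum to at most $p$, which proves the claim.

**Distortion of one batch.** Use the notation of Appendix B. We have $1+T(0)=B/\varrho$, $\operatorname{tr}Q=\operatorname{tr}W+B\|\bar z\|^2$ and $\|\bar z-a\|^2\le T(a)\operatorname{tr}W/B$. Together these give
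$$1+\|a\|^2\le Y\,R(a)\quad\text{for all }a,\qquad Y=(1+2\operatorname{tr}Q/B)\,B/\varrho .$$

By (8), $V(0)\preceq BQ^{-1}$, and $\varrho$ is independent of $Q$. Since $\operatorname{tr}Q$ is independent of $Q/\operatorname{tr}Q$, Jensen's inequality gives $\mathbb E[\operatorname{tr}Q\operatorname{tr}Q^{-1}]\le\mathbb E\operatorname{tr}Q\cdot\mathbb E\operatorname{tr}Q^{-1}$. Finally, $T(0)$ is a ratio of independent $\chi_d^2$ and $\chi^2_{m+1}$ variables, and $B/m\le d+2$. Therefore
$$\mathbb E\big[(1+4\|V(0)\|)\sqrt Y\big]\le\Big(1+\frac{4Bd}m\Big)(1+2d)\Big(1+\sqrt{\pi d/2}\Big)\le Cd^{7/2}.$$

**Conclusion.** Call $t$ *exposed* if $\sigma_t(1+4\|V_t(0)\|)\ge1$. Let $Y_*$ be the maximum of $4$ and the $Y_t$ of the exposed batches. For $y\ge4$,
$$\mathbb P(Y_*>y)\le\sum_t\sigma_t\,\mathbb E\big[(1+4\|V_t(0)\|)\sqrt{Y_t/y}\big]\le CMp\,d^{7/2}y^{-1/2}.$$
So $Y_*\le(CMp\,d^{7/2}/\varepsilon)^2$ with probability at least $1-\varepsilon/2$.

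Assume (10), and consider any $h$ with $\Phi(h)\le M$. An unexposed batch has $\|h\|_{J_t}^2<1$ and, by (8), $R_t(U_th)\ge1/4$. An exposed batch has $R_t(U_th)\ge1/Y_*$. The selection criterion at $\theta^*$ is therefore at most $Y_*$, and so is its value at $\tilde\theta$.

Put $\tilde h=\tilde\theta-\theta^*$. Taking $\theta'=\theta^*$ in the criterion gives $R_t(U_t\tilde h)\le Y_*$ for all $t$. Hence $1+\|\tilde h\|_{J_t}^2\le Y_*^2$ for all $t$. Since $v\le(1+v)\log(1+v)$,
$$\|\tilde h\|_J^2\le Y_*^2\,\Phi(\tilde h)\le Y_*^2M\le Cp^9d^{14}\varepsilon^{-9}.\qquad∎$$
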